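\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\algname}[1]{\textsf{#1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A counting proof of the regret bounds for the functional multi-armed
bandit and best function identification problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \algname{F-LCB} algorithm of Dorn, Katrutsa, Latypov and Soboleva,
which shares a computational budget among $K$ optimizers with known convergence
rates. Their main result bounds its cumulative regret and the number of steps it
needs to identify a nearly best function. We obtain both bounds by counting the
pairs (arm, iteration number) that the algorithm can select. For rates
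$\beta_i/k^r$, the count shows that the $n$-th largest one-round regret is at
most $(\sum_i\beta_i^{1/r})^r/n^r$, so the $K$ optimizers together behave like a
single one. The proof uses neither H\"older's inequality nor a decomposition of
the budget over the arms. It has asymptotically sharp constants and carries over
to stochastic oracles.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent repeatedly picks one of $K$ arms
and compares its losses with those of the best arm. In the functional version
(FMAB) of Dorn et al.~\cite{dorn}, an arm is a minimization problem, and a pull
is one step of an optimizer for that problem. This describes the competitive
training of several models. Their algorithm \algname{F-LCB} subtracts from each
current objective value the guaranteed error of its optimizer, and advances the
arm with the smallest result.

The main theorem on \algname{F-LCB}~\cite[Theorem~3]{dorn} states that error
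guarantees $\beta_i/k^r$ give, after $\tau$ rounds, cumulative regret of order
\[
\Bigl(\sum_{i}\beta_i^{1/r}\Bigr)^{r}\tau^{1-r}\quad(r<1),\qquad
\sum_{i}\beta_i\log\tau\quad(r=1),\qquad
\sum_{i}\beta_i\quad(r>1).
\]
Its proof groups the rounds by arm and estimates a power sum for each arm in
terms of its unknown number of pulls. For $r<1$, these numbers are then
eliminated by H\"older's inequality. The companion bound for best function
identification (BFI)~\cite[Theorem~4]{dorn} has a separate and longer proof,
with a pigeonhole step, a case distinction on the gaps and a contradiction.

Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem for all $r>0$ and all $\beta_i$
(Theorem~\ref{thm:fmab}). One count replaces the grouping, the armwise estimates
and H\"older's inequality. The only analysis left is the size of
$\sum_{n\le\tau}n^{-r}$, which is needed even for $K=1$.
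\item The same count gives the BFI bound in a few lines, with no cases and no
monotonicity assumption on the rates (Theorem~\ref{thm:bfi}). The printed
statement of this bound needs two corrections, which we justify in
Appendix~\ref{app}.
\item The stochastic version~\cite[Theorem~5]{dorn} follows from a union bound
over a single arm (Theorem~\ref{thm:stoch}).
\end{itemize}

\paragraph{Related works}
The closest work is~\cite{dorn}. Its successor on self-learning
experts~\cite{latypov} also proceeds by armwise sums and a concavity inequality,
and we know of no other proof of the \algname{F-LCB} bounds. We keep the first
step of~\cite{dorn}, that an optimistic choice loses at most its own confidence
width. This step is standard for UCB-type methods~\cite{auer,foster}, and we
prove it in Lemma~\ref{lem}.

The other ingredients also have precedents. Counting the candidates whose
optimistic bound beats the optimum is the classical way to analyze best-first
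search~\cite{dechter} and optimistic optimization~\cite{munos}. It also underlies
gap-dependent bounds for UCB~\cite{auer,krishnamurthy}. The idea of sorting
confidence widths and bounding the $n$-th largest by a count is taken from Russo
and Van Roy~\cite[Lemma~2]{russo}. Dann, Lattimore and Brunskill~\cite{dann} show
in general that counting errors at every level gives both PAC and regret
guarantees. What we add is the observation that for \algname{F-LCB} this count
is immediate, and that it yields both bounds with their exact dependence on the
individual arms. None of the cited results is used in our proofs.

\section{Problem statement}

We first recall the two problems from~\cite{dorn}. For $i=1,\dots,K$, let
$f_i\colon\mathcal X_i\to\mathbb R$ have minimum value $f_i^*$. Put
$f^*=\min_i f_i^*$ and $\Delta_i=f_i^*-f^*$, and fix an arm $i^*$ with
$\Delta_{i^*}=0$. Convexity is not needed.

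\subsection{Functional multi-armed bandit problem (FMAB)}
In round $t$, the agent selects an arm $i_t$ and queries its oracle at a point
$y_t\in\mathcal X_{i_t}$. The one-round regret and the cumulative regret are
\[
\rho_t=f_{i_t}(y_t)-f^*\ge0,\qquad R_O(\tau)=\sum_{t=1}^{\tau}\rho_t .
\]

\subsection{Best function identification problem (BFI)}
The interaction is the same, but the agent finishes by naming an arm $J$. Its
regret is $R_B=\Delta_J$, and the aim is to reach $R_B\le\varepsilon$ in few
steps.

\section{F-LCB algorithm}

We now describe the algorithm and the one property of it that the proofs use.
Each arm has a base optimizer $\mathcal A_i$, which produces iterates
$x^i_1,x^i_2,\ldots\in\mathcal X_i$ from the answers of its own oracle.

\begin{definition}[\cite{dorn}]
The optimizer $\mathcal A_i$ is \emph{$g_i(k)$-bounded} if
$f_i(x^i_k)-f_i^*\le g_i(k)$ for all $k\ge1$. It is
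\emph{$g_i(k,\delta)$-bounded} if, for each $k\ge1$ and $\delta>0$, we have
$f_i(x^i_k)-f_i^*\le g_i(k,\delta)$ with probability at least $1-\delta$.
\end{definition}

\begin{algorithm}[!ht]
\caption{\algname{F-LCB} (in the stochastic case, $g_i(k)$ stands for
$g_i(k,\delta)$)}
\label{alg}
\begin{algorithmic}[1]
\STATE For every arm $i$, compute $x^i_1$ and set its counter to $m_i=1$.
\FOR{$t=1,2,\dots$}
\STATE Select any arm $i_t$ that minimizes the index
$f_i(x^i_{m_i})-g_i(m_i)$, and put $k_t=m_{i_t}$.
\STATE Query the oracle at $y_t=x^{i_t}_{k_t}$, compute $x^{i_t}_{k_t+1}$, and
increase $m_{i_t}$ by one.
\STATE (BFI only) If $g_{i_t}(k_t)\le\varepsilon/2$, stop and return $J=i_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in~\cite{dorn}, regret is charged in the rounds of the loop, at the queried
point. We call $(i_t,k_t)$ the \emph{label} of round $t$. Note that all counters
are at most $t$ at the start of round $t$.

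\begin{lemma}\label{lem}
No label occurs twice. If $f_{i^*}(x^{i^*}_m)-f^*\le g_{i^*}(m)$ for all
$m\le t$, then the label $(i,k)$ of round $t$ satisfies
\begin{equation}\label{eq:key}
\Delta_i\le\rho_t\le g_i(k).
\end{equation}
\end{lemma}

\begin{proof}
The counter of an arm increases whenever the arm is selected, so labels are
distinct. The index of arm $i^*$ is at most $f^*$, and hence so is the smallest
index $f_i(y_t)-g_i(k)$. This is the right inequality. The left one is
$f_i^*\le f_i(y_t)$.
\end{proof}

\subsection{Deterministic case}

For $g_i(k)$-bounded optimizers, \eqref{eq:key} holds in every round. To bound
the number of rounds of a given kind, we count the labels that \eqref{eq:key}
allows them to have.

\paragraph{FMAB}
Here we count the rounds with large regret. Let
$H_r(\tau)=\sum_{n=1}^{\tau}n^{-r}$. Comparison with $\int x^{-r}\,dx$ gives
\begin{equation}\label{eq:H}
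H_r(\tau)\le\frac{\tau^{1-r}}{1-r}\ \ (r<1),\qquad
H_1(\tau)\le1+\ln\tau,\qquad
H_r(\tau)\le\frac{r}{r-1}\ \ (r>1),
\end{equation}
so the next theorem contains all three cases of~\cite[Theorem~3]{dorn}.

\begin{theorem}\label{thm:fmab}
Let $r>0$, and let each $\mathcal A_i$ be $g_i(k)$-bounded with
$g_i(k)=\beta_i/k^r$. Put $B=(\sum_i\beta_i^{1/r})^r$ if $r<1$, and
$B=\sum_i\beta_i$ if $r\ge1$. Then Algorithm~\ref{alg} satisfies
\[
R_O(\tau)\le B\,H_r(\tau)\qquad\text{for every }\tau\ge1 .
\]
\end{theorem}

\begin{proof}
Let $r<1$, and let $u$ be the $n$-th largest of $\rho_1,\dots,\rho_\tau$. We
claim that $u\le B/n^r$, and we may assume $u>0$. By~\eqref{eq:key}, a round
with regret at least $u$ has a label $(i,k)$ with
$1\le k\le(\beta_i/u)^{1/r}$. There are at least $n$ such rounds, and their
labels are distinct. Therefore
\begin{equation}\label{eq:count}
n\le\sum_{i=1}^K(\beta_i/u)^{1/r},
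\end{equation}
which is the claim. Now sum over $n=1,\dots,\tau$.

For $r\ge1$, it is enough to charge every possible label once:
\begin{equation}\label{eq:all}
R_O(\tau)\le\sum_{i\le K,\ k\le\tau}g_i(k)=B\,H_r(\tau).\qedhere
\end{equation}
\end{proof}

\begin{remark}
Inequality~\eqref{eq:count} holds for every $r>0$. Taking $n=\tau$ shows that
the best of the first $\tau$ queried points is within
$(\sum_i\beta_i^{1/r})^r/\tau^r$ of $f^*$. Returning its arm gives the same
bound on $R_B$ for a fixed budget.
\end{remark}

\begin{remark}
The constant $B$ is asymptotically sharp for every $K$ and $r$. Take $f_i(x)=x$
on $[0,1]$, $x^i_k=k^{-r}$ and $\beta_i=1$. All indices are zero, and breaking
ties cyclically gives $R_O(Km)=KH_r(m)$. The ratio of this to $BH_r(Km)$ tends
to $1$ as $m\to\infty$.
\end{remark}

\paragraph{BFI}
Here we count the rounds in which the algorithm does not stop. For a rate with
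$g_i(k)\to0$ and for $u>0$, let
\[
g_i^{-1}(u)=\min\{n\ge1:\ g_i(k)\le u\text{ for all }k\ge n\}.
\]

\begin{theorem}\label{thm:bfi}
Let each $\mathcal A_i$ be $g_i(k)$-bounded with $g_i(k)\to0$. Let
$\varepsilon>0$ and $\theta_i=\max\{\Delta_i-\varepsilon/2,\ \varepsilon/2\}$.
Then Algorithm~\ref{alg} returns an arm with $R_B\le\varepsilon/2$ after at most
\[
1+\sum_{i=1}^K g_i^{-1}(\theta_i)
\]
optimizer steps, including the $K$ initial ones.
\end{theorem}

\begin{proof}
If a round with label $(i,k)$ does not stop, then $g_i(k)>\varepsilon/2$, and
$g_i(k)\ge\Delta_i$ by~\eqref{eq:key}. Thus $g_i(k)>\theta_i$, and so
$k<g_i^{-1}(\theta_i)$. There are $\sum_i g_i^{-1}(\theta_i)-K$ such labels, and
each occurs at most once. Adding the $K$ initial steps and the stopping round
gives the bound. In the stopping round, \eqref{eq:key} gives
$\Delta_J\le g_J(k_t)\le\varepsilon/2$.
\end{proof}

For $g_i(k)=\beta_i/k^r$ with $\beta_i>0$, we have
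$g_i^{-1}(\theta_i)=\lceil(\beta_i/\theta_i)^{1/r}\rceil$, which
recovers~\cite[Corollary~1]{dorn}. Table~\ref{tab} lists the bounds for the four
rates in~\cite[Table~1]{dorn}. Its last row uses the inequality
in~\eqref{eq:all}, which holds for arbitrary rates.

\begin{table}[!ht]
\centering
\caption{Deterministic bounds for the standard convergence rates.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\toprule
$g_i(k)$ & $g_i^{-1}(\theta_i)$ & Bound on $R_O(\tau)$\\
\midrule
$\beta_i/\sqrt k$ & $\lceil\beta_i^2/\theta_i^2\rceil$
 & $2\sqrt{\tau\sum_i\beta_i^2}$\\
$\beta_i/k^2$ & $\lceil\sqrt{\beta_i/\theta_i}\,\rceil$ & $2\sum_i\beta_i$\\
$\beta_i/k$ & $\lceil\beta_i/\theta_i\rceil$ & $(1+\ln\tau)\sum_i\beta_i$\\
$\beta_i e^{-k/\sqrt{\kappa_i}}$
 & $\max\{1,\lceil\sqrt{\kappa_i}\ln(\beta_i/\theta_i)\rceil\}$
 & $\sum_i\beta_i/(e^{1/\sqrt{\kappa_i}}-1)$\\
\bottomrule
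\end{tabular}
\end{table}

\subsection{Stochastic case}

We regard the random run of each optimizer as drawn in advance and revealed step
by step. Since Lemma~\ref{lem} asks for a valid error bound only on arm $i^*$,
only that run has to be controlled.

\begin{theorem}\label{thm:stoch}
Let each $\mathcal A_i$ be $g_i(k,\delta)$-bounded with
$g_i(k,\delta)=c(\delta)\beta_i/k^r$, where $r>0$. Assume that $f_i\le A$ on
$\mathcal X_i$ for all $i$, where $A>0$. With $B$ as in Theorem~\ref{thm:fmab},
Algorithm~\ref{alg} satisfies
\[
\mathbb E[R_O(\tau)]\le c(\delta)\,B\,H_r(\tau)+\delta\tau^2(A-f^*)
\qquad\text{for every }\tau\ge1 .
\]
\end{theorem}

\begin{proof}
By the union bound, with probability at least $1-\tau\delta$ we have
$f_{i^*}(x^{i^*}_m)-f^*\le g_{i^*}(m,\delta)$ for all $m\le\tau$. On this event,
\eqref{eq:key} holds in the first $\tau$ rounds, and the proof of
Theorem~\ref{thm:fmab} gives $R_O(\tau)\le c(\delta)BH_r(\tau)$. Outside it,
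$R_O(\tau)\le\tau(A-f^*)$.
\end{proof}

For $\tau\le T$ and $\delta=1/(KT^2A)$, the last term is at most the constant
$(1-f^*/A)/K$. Together with~\eqref{eq:H}, this gives the three bounds
of~\cite[Theorem~5]{dorn}. Those bounds also concern the expected regret and
absorb an additive constant, namely $\delta KT^2A=1$
(see~\cite[Lemma~2]{dorn}). That value presumes $f^*\ge0$, in which case our
constant is at most $1/K$.

\section{Conclusion and limitations}

The upper bounds for \algname{F-LCB} rest on two facts: a label is used at most
once, and it bounds the regret of its round. Counting the labels that allow
large regret gives the FMAB bound, and counting those that do not trigger the
stopping test gives the BFI bound.

\paragraph{Limitations.}
As in~\cite{dorn}, the algorithm needs known rates and exact objective values to
form its indices. The minimax lower bounds stated in~\cite{dorn} are separate
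results, which we neither use nor reprove.

\appendix
\section{Clarification on conventions}\label{app}

This appendix compares our conventions with the printed text of~\cite{dorn}. The
proofs above do not depend on it.

\paragraph{The charged point.}
We charge the queried point $x^i_k$, as the proof of~\cite[Lemma~1]{dorn} does.
Charging the new iterate instead costs a factor of two. Indeed, for
nonincreasing $g_i$, \eqref{eq:key} gives
\[
f_i(x^i_{k+1})-f^*\le\Delta_i+g_i(k+1)\le2g_i(k),
\]
so the proof of Theorem~\ref{thm:fmab} applies with $2\beta_i$ in place of
$\beta_i$. In Theorem~\ref{thm:stoch}, one then takes the union bound over all
arms and all $m\le\tau+1$. The additive term becomes
$\delta K\tau(\tau+1)(A-f^*)$, which is at most $2(1-f^*/A)$ for $\tau\le T$ and
$\delta=1/(KT^2A)$.

\paragraph{The inverse rate.}
The statement of~\cite[Theorem~4]{dorn} defines $g_i^{-1}(u)$ as the time from
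which the \emph{actual} error of $\mathcal A_i$ stays at most $u$. Its proof and
its corollary use the inverse of the \emph{guarantee} $g_i$, as we do. With the
first definition, the bound is false. Take $f_1(x)=x$ on $[0,2]$ with iterates
$2,0,0,\dots$ and $g_1(k)=2/k$. Take $f_2\equiv1$ with $g_2(k)=100/k$, and let
$\varepsilon=1/2$. The bound would be $1+2+1=4$ steps. However, the first $99$
rounds all select arm~$2$, whose gap is $1$, and none of them stops.

\paragraph{The stopping test.}
Our test $g_{i_t}(k_t)\le\varepsilon/2$ is the condition reached in the proof
of~\cite[Theorem~4]{dorn}. The pseudocode there has a shifted subscript, which
can be read as $g_{i_t}(k_t+1)<\varepsilon/2$. For strictly decreasing rates,
this shifted test fires no later than ours, so the step bound of
Theorem~\ref{thm:bfi} holds for it too. If also $g_i(k)\le2g_i(k+1)$ for all $i$
and $k$, as for polynomial rates with $r\le1$, then \eqref{eq:key} gives
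$\Delta_J\le2g_J(k_t+1)<\varepsilon$. Without such a condition, the shifted test
can return a wrong answer. Take $f_1\equiv0$, $f_2\equiv6$, $g_1(k)=1/k^2$,
$g_2(k)=8/k^2$ and $\varepsilon=5$. The initial indices are $-1$ and $-2$, so
arm~$2$ is selected. It is returned because $g_2(2)=2<\varepsilon/2$, although
$\Delta_2=6>\varepsilon$.

\end{document}
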